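# Limit and sharp convergence rates of robust quasi-concave choice functions under random preference elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In preference robust optimization, a prospect is scored by the least favorable choice function that agrees with the decision maker's answers to a questionnaire. We ask what this score converges to as the questionnaire grows, and how fast. We study the model of Haskell, Huang and Xu, whose choice functions are increasing, quasi-concave and Lipschitz, with $N$ pairs of prospects drawn uniformly from a $d$-dimensional cube. For a smooth preference on the cube, the limit is an explicit rescaling of the true utility, truncated at the benchmark. The error is at most $N^{-1/(d+3)}$ up to logarithmic factors. The exact exponent depends on how risk aversion varies with wealth. For an expected utility maximizer it is $1/(d+3)$, $2/(d+1)$ or $2/(d+3)$ according to whether absolute risk aversion is decreasing, constant or increasing. Additive multi-attribute utilities produce a fourth exponent, which is $4/(3d+9)$ for $d\ge3$ and $4/13$ for $d=2$.

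## 1 Introduction

A modeler rarely knows the decision maker's preferences exactly. Preference robust optimization (PRO) responds by forming an ambiguity set of all preferences that fit the available information and guarding against the worst of them. This is conservative, and the usual remedy is to ask more questions. It is therefore important to know how much conservatism a given number of questions removes.

Armbruster and Delage [2] develop PRO for expected utility, and Delage and Li [7] do so for convex risk measures. Haskell, Huang and Xu [8] pass to multi-attribute choice functions which are only increasing, quasi-concave and Lipschitz, and they evaluate the robust choice function through "hockey stick" support functions. Their third experiment draws pairs uniformly from a cube and finds that the robust ranking improves as pairs are added. Wu, Haskell, Huang and Xu [12, 13] give efficient algorithms for this model and describe its level sets. The theory in these works concerns a fixed data set. Zhang, Guo, Sim and Xu [14] design adaptive questionnaires within expected utility theory.

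Growing data sets are studied in the revealed preference literature. Mas-Colell [10] proves that preferences can be recovered from demand. Chambers, Echenique and Lambert [5, 6] prove recovery from binary choices and give rates for estimators under noise. The convergence theorem of [5] requires a closed class of locally strict preferences, whereas the ambiguity set of [8] always contains total indifference. Moreover, the robust choice function is cardinal while the answers are ordinal, so it cannot in general converge to the utility that generated them. To our knowledge, neither its limit nor its rate of convergence has been determined.

This paper makes three contributions.

- **The limit.** We identify the limit and bound the error uniformly on compact sets of interior prospects (Proposition 3.2 and Theorem 5.2). The limit is determined by the points at which cash has the largest marginal utility on each indifference surface. We call this set the *ridge*.

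- **Recovery of level sets.** Up to logarithmic factors, $N$ random answers force every increasing quasi-concave choice function to respect utility gaps larger than $N^{-2/(d+3)}$ between interior prospects (Theorem 4.3). This exponent is optimal.

- **Exact exponents.** We prove lower bounds that match the upper bounds up to logarithmic factors (Theorem 6.3). The resulting number of comparisons needed for error $\epsilon$ is as follows.

| Decision maker | Comparisons |
|---|---|
| Expected utility, constant absolute risk aversion | $\epsilon^{-(d+1)/2}$ |
| Expected utility, increasing absolute risk aversion | $\epsilon^{-(d+3)/2}$ |
| Additive utility, increasing absolute risk aversion, interior ridge not parallel to cash | $\epsilon^{-3(d+3)/4}$ for $d\ge3$, $\epsilon^{-13/4}$ for $d=2$ |
| Additive or expected utility, decreasing absolute risk aversion | $\epsilon^{-(d+3)}$ |

The experiments in [8] use an exponential certainty equivalent, which obeys the most favorable of these upper bounds. Power and logarithmic utilities belong to the least favorable regime, where the exponent is more than twice as large.

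Sections 2 and 3 set up the model. Section 4 treats level sets, Section 5 proves the upper bounds, and Section 6 proves the lower bounds. Section 7 concludes, and the Appendix collects some basic estimates.

## 2 Preliminaries

A prospect with $n$ attributes on a finite sample space $\Omega$ is a vector in $\mathbb R^d$, where $d=n|\Omega|$. We assume $d\ge2$ and put $m=d-1$. We write $|\cdot|$ for the supremum norm and $\mathbf 1=(1,\dots,1)$ for the direction of cash. Let
$$B=[0,1]^d,\qquad B_\delta=[\delta,1-\delta]^d,\qquad \pi x=(x_1-x_d,\dots,x_m-x_d).$$

**Assumption 2.1.** The true preference is represented by a quasi-concave $u\in C^2(B)$ whose first partial derivatives are positive on $B$.

This assumption holds throughout. We call $u(x)$ the *level* of $x$, and we compute volumes in the coordinates $(\pi x,u(x))$, which are bi-Lipschitz by Proposition A.1.

**Definition 2.2.** Let
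$$F(x)=\langle\nabla u(x),\mathbf 1\rangle,\qquad p(x)=\frac{\nabla u(x)}{F(x)},\qquad g(t)=\max\{F(x):x\in B,\ u(x)=t\}.$$
The *deficit* of $x$ is $D(x)=g(u(x))-F(x)\ge0$. The *ridge* is the set $\{D=0\}$.

**Definition 2.3.** (i) We call $u$ *additive* if $u(x)=\sum_iu_i(x_i)$ with $u_i\in C^3[0,1]$ and $u_i'>0>u_i''$. Its coefficients of absolute risk aversion are $A_i=-u_i''/u_i'$.

(ii) We call $u$ *translation invariant* if $F\equiv1$.

Positive constants $c,C$ may change from line to line. They may depend on $u$ and on the fixed prospects, compact sets and intervals in a statement, but not on the sample size or on the choice function $\rho$. "With high probability" means with probability tending to one as $N\to\infty$.

## 3 Robust preferences model

We draw $N$ pairs of points, all independent and uniform on $B$. The decision maker labels each pair $(Y_i,W_i)$ so that $u(Y_i)\le u(W_i)$. We fix a benchmark $Y\in\operatorname{int}B$.

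The prospect space $\mathcal L$ is either $\mathbb R^d$, as in [8], or $B$. A function $\rho:\mathcal L\to\mathbb R$ is *admissible* if it is (weakly) increasing, quasi-concave and $1$-Lipschitz. As in [12, 13], Lipschitz continuity refers to the supremum norm.

**Definition 3.1** (Robust choice function [8]). Let $\mathcal S_N$ be the set of admissible $\rho$ with $\rho(W_i)\ge\rho(Y_i)$ for all $i\le N$. Then
$$\psi_N(X)=\inf_{\rho\in\mathcal S_N}\{\rho(X)-\rho(Y)\}.$$

We omit the normalization $\rho(0)=0$ of [8], since it does not affect $\psi_N$. The proposed limit $\psi_\infty$ and the error $\mathcal E_N$ are defined on $B$ by
$$v(x)=\int_{u(Y)}^{u(x)}\frac{dt}{g(t)},\qquad \psi_\infty=\min\{v,0\},\qquad \mathcal E_N=\psi_\infty-\psi_N.$$
None of these changes when $u$ is composed with a smooth function with positive derivative. We also use the hockey stick functions and their remainders
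$$\ell(x,w)=\max\{\langle p(x),w-x\rangle,0\},\qquad R(x,w)=\ell(x,w)-v(w)+v(x).$$
Each $\ell(x,\cdot)$ is admissible on $\mathbb R^d$, and a finite-valued infimum of admissible functions is admissible.

**Proposition 3.2.** *If $\mathcal L=B$, or if $u$ is additive or translation invariant, then $\mathcal E_N\ge0$ on $B$.*

*Proof.* Constants belong to $\mathcal S_N$, so it suffices to show that $v$ is the restriction of an admissible function. For $\mathcal L=B$ this follows from $\|\nabla v\|_1=F/g(u)\le1$.

For $\mathcal L=\mathbb R^d$, the function $\inf_{x\in B}\{v(x)+\ell(x,\cdot)\}$ extends $v$ whenever $R\ge0$ on $B^2$. For additive $u$ this inequality follows from Proposition A.2. If $F\equiv1$, then the Hessian of $u$ annihilates $\mathbf 1$, and it is negative semidefinite on $\nabla u^\perp$ by quasi-concavity. Thus $u$ is concave, which gives $R\ge0$. ∎

For the upper bounds we use a Poisson sample. Let $\mathcal P_\nu$ be a Poisson process of intensity $\nu$ on $\{(y,w)\in B^2:u(y)\le u(w)\}$. Each $(Y_i,W_i)$ has density $2$ on this set, so a $\mathrm{Poisson}(N/2)$ number of pairs forms $\mathcal P_N$. With high probability this number is at most $N$. In Sections 4 and 5 we may therefore assume that the data contain $\mathcal P_N$.

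## 4 Recovery of level sets

An upper level set of a choice function that agrees with the answers is convex and upward closed, and it contains $W_i$ whenever it contains $Y_i$. We show that such a set is close to an upper level set of $u$, at the scale
$$h_\nu=\big((\log\nu)^{d+1}/\nu\big)^{2/(d+3)}.$$
The argument is a bootstrap. If the set is accurate to within $\Delta$, convexity gives it a cone of aperture about $\Delta^{-1/2}$ at each of its points. These wide cones link comparisons into chains, and the chains improve the accuracy to $\Delta/2$.

Fix compact intervals $J,J'\subset(u(0),u(\mathbf 1))$ with $J\subset\operatorname{int}J'$. Choose a cube $P\subset\mathbb R^m$ centered at $0$, so small that the *column* $\{x:\pi x\in P,\ u(x)\in J'\}$ lies in $B_{2\delta_0}$ for some $\delta_0>0$ and is mapped onto $P\times J'$ by $(\pi,u)$. For $\eta>0$ put
$$V=\frac{(\log\nu)^2}{\nu h_\nu},\qquad k=\lceil\log_2\nu\rceil,\qquad\kappa=\frac{\eta}{9k+3}.$$
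The next lemma uses the standard neighborhood growth argument for random graphs; see [4].

**Lemma 4.1.** *The following holds with probability $1-O(1/\nu)$. Let $\eta\in[h_\nu,1]$ be any power of two, and let $s\in\eta\mathbb Z$ satisfy $[s,s+\eta]\subset J'$. Let $S,S'\subset B$ be any convex sets of volume at least $V$, with $u\le s$ on $S$ and $u\ge s+\eta$ on $S'$. Then there are $(y_0,w_0),\dots,(y_{k+1},w_{k+1})\in\mathcal P_\nu$ with $y_0\in S$ and $w_{k+1}\in S'$ such that, for $0\le j\le k$, the points $w_j,y_{j+1}$ lie in the column, have levels in $[s,s+\eta]$, and satisfy*
$$|\pi y_{j+1}-\pi w_j|\le C(\nu\kappa^2)^{-1/m},\qquad u(y_{j+1})\ge u(w_j)+\kappa.\tag{1}$$

*Proof.* A convex subset of $B$ of volume at least $V\ge1/\nu$ contains a simplex whose volume, and hence inradius, is at least $cV$. Shrink this simplex by half about its incenter and round its vertices to $\nu^{-2}\mathbb Z^d$. The result is still inside the set and has volume at least $cV$. There are $\nu^{O(1)}$ such simplices and $\nu^{O(1)}$ choices of $(\eta,s)$. It thus suffices to bound the failure probability by $e^{-c\log^2\nu}$ for fixed $\eta,s$ and fixed $S,S'$ of volume at least $cV$.

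Cut $P$ into $M=\lfloor(\nu\kappa^2/\Lambda)^{1/m}\rfloor^m$ equal cubical tiles, where $\Lambda$ is a large constant. Since $d\ge2$, we have $c\nu^{1/5}\le M\le\nu$. Cut $[s,s+\eta]$ into thirds, and cut the middle third into layers $0,\dots,3k$ of thickness $\kappa$. A point $x$ lies *over* a tile if $\pi x$ belongs to it. We define sets of tiles as follows.

- A tile is in $\mathcal T_0$ if some pair has $y\in S$ and $w$ in the lower third over that tile.
- For $1\le j\le k$, a tile is in $\mathcal T_j$ if some pair has $y$ in layer $3j-2$ over $\mathcal T_{j-1}$ and $w$ in layer $3j-1$ over that tile.

Different stages and different tiles use disjoint parts of $\mathcal P_\nu$. Each tile belongs to $\mathcal T_0$ with probability at least $1-e^{-c\nu V\eta/M}$. Since $\nu V\eta\ge\log^2\nu$, Chernoff's bound gives $\#\mathcal T_0\ge c\log^2\nu$, except with probability $e^{-c\log^2\nu}$.

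Given the earlier stages, each tile belongs to $\mathcal T_j$ independently, with probability at least
$$1-\exp(-c\nu\kappa^2\,\#\mathcal T_{j-1}/M^2)\ge1-\exp(-12\,\#\mathcal T_{j-1}/M)\ge3a/M,$$
where $a=\min\{\#\mathcal T_{j-1},M/4\}$ and $\Lambda$ is large enough. Hence $\#\mathcal T_j\ge2a$, except with probability $e^{-a/6}$. As $2^k\ge M$, we reach $\#\mathcal T_k\ge M/2$.

Finally, except with probability $e^{-c\nu V\eta}$, some pair has $y$ in the upper third over $\mathcal T_k$ and $w\in S'$. Tracing back from this pair gives the chain. The points $w_j$ and $y_{j+1}$ lie over the same tile and are separated by layer $3j$, which proves (1). ∎

We state the bootstrap step for a growing family of sets, because Section 5 needs it in that form. Given $t$ and $\delta$, call a set *$\Delta$-full* if it contains $\{x\in B_\delta:u(x)\ge t+\Delta\}$.

**Proposition 4.2.** *There is a constant $C_1$ such that the following holds for large $\nu$ on the event of Lemma 4.1. Let*
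$$\sqrt{h_\nu}\le\delta\le\delta_0,\qquad x'\in B_{2\delta},\qquad t=u(x')\in J,\qquad C_1h_\nu\le\Delta\le\nu^{-1/(d+2)}.$$
*Let $(K_s)_{t\le s\le t+\Delta}$ be a non-decreasing family of convex, upward closed subsets of $B$ containing $x'$. Suppose that $y\in K_{u(y)}$ implies $w\in K_{u(y)}$ for every $(y,w)\in\mathcal P_\nu$ with $t\le u(y)\le t+\Delta$. If $K_t$ is $\Delta$-full, or if $\Delta=\nu^{-1/(d+2)}$, then $K_{t+\Delta}$ is $\Delta/2$-full.*

*Proof.* Write $h=h_\nu$, and note that $\Delta=o(\sqrt h)$ and $V=o(h^{(d+1)/2})$. Take $C_1\ge32$. Choose a power of two $\eta\in(\Delta/32,\Delta/16]$ and $s\in\eta\mathbb Z$ with $[s,s+\eta]\subset[t+\Delta/8,t+\Delta/4]$. Suppose first that $K_t$ is $\Delta$-full.

*Cones:* By Proposition A.1(ii), there is a constant $C_2\ge1$ such that
$$z+\xi+C_2\Delta\mathbf 1\in K_t\tag{2}$$
whenever $u(z)\ge t$, $\xi\perp\nabla u(z)$, $|\xi|\le\sqrt\Delta$, and the point in (2) lies in $B_\delta$. The last condition is automatic when $z$ is in the column. It also holds when $z=x'$ and $|\xi|\le\sqrt h/2$.

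*The initial set:* Consider the cone with apex $x'$ whose base consists of the points (2) with $z=x'$ and $|\xi|\le\sqrt h/2$. It lies in $K_t$, and $u\ge t$ on it by quasi-concavity. Shrinking it about $x'$ by a constant factor gives a convex set $S\subset K_t$ on which $t\le u\le t+\Delta/8$. Its volume is at least $c\Delta h^{m/2}\ge V$.

*The final set:* Suppose that some $x\in B_\delta$ with $u(x)\ge t+\Delta/2$ is not in $K_{t+\Delta}$. The set
$$\{x+\xi+\theta\mathbf 1:\ \xi\perp\nabla u(x),\ |\xi|\le\sqrt h/2,\ |\theta|\le h\}\subset B$$
is convex and symmetric about $x$. On it, $u\ge u(x)-Ch\ge t+\Delta/4$ if $C_1$ is large. A hyperplane through $x$ with $K_{t+\Delta}$ on one side cuts off a convex half $S'$ which is disjoint from $K_{t+\Delta}$. Its volume is at least $ch^{(d+1)/2}\ge V$.

*The chain:* Apply Lemma 4.1, and write $y_{j+1}=w_j+\xi+\theta\mathbf 1$ with $\xi\perp\nabla u(w_j)$. Since $u(w_j+\xi)\le u(w_j)$, (1) gives $\theta\ge c_0\kappa$ for a constant $c_0\in(0,1]$. Since $\kappa\ge c\Delta/\log\nu$, it also gives
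$$\frac{|\xi|}{\kappa}\le C(\nu\kappa^{d+1})^{-1/m}\le\frac{C}{\sqrt\Delta}\Big(\frac h\Delta\Big)^{(d+3)/(2m)}.\tag{3}$$
Put $\lambda=c_0\kappa/(C_2\Delta)\le1$. For large $C_1$ we have $|\xi/\lambda|\le\sqrt\Delta$, and
$$y_{j+1}\ge(1-\lambda)w_j+\lambda(w_j+\xi/\lambda+C_2\Delta\mathbf 1).$$
By (2), every set of the family that contains $w_j$ also contains $y_{j+1}$. Induction now gives $y_j,w_j\in K_{u(y_j)}$ for all $j$. Thus $w_{k+1}\in K_{t+\Delta}\cap S'$, a contradiction.

If instead $\Delta=\nu^{-1/(d+2)}$, take $S=x'+[0,c\Delta]^d$, whose volume exceeds $V$, and choose $S'$ as before. The first inequality in (3) gives $|\xi|=o(\kappa)$. Hence $y_{j+1}\ge w_j$, and we reach the same contradiction without using (2). ∎

**Theorem 4.3.** *With high probability, every increasing quasi-concave $\rho:B\to\mathbb R$ that agrees with the $N$ answers satisfies $\rho(x)\ge\rho(x')$ whenever*
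$$x\in B_{\sqrt{h_N}},\qquad x'\in B_{2\sqrt{h_N}},\qquad u(x')\in J,\qquad u(x)\ge u(x')+C_1h_N.$$

*Proof.* Apply Proposition 4.2 with $\nu=N$ and $\delta=\sqrt{h_N}$ to the constant family $K_s=\{\rho\ge\rho(x')\}$. Start from $\Delta=N^{-1/(d+2)}$ and halve $\Delta$ until it falls below $C_1h_N$. ∎

## 5 Convergence of the robust choice function

Let $\rho\in\mathcal S_N$ be normalized by $\rho(Y)=0$, and put $E=v-\rho$. We bound $E$ by moving from $Y$, where it vanishes, to the prospect of interest. There are two basic moves.

First, if $D\le\epsilon$ on a segment $[x,x+a\mathbf 1]\subset B$ with $a\ge0$, then
$$E(x)\le E(x+a\mathbf 1)+C\epsilon a.\tag{4}$$
Indeed, along the segment $\rho$ rises by at most $a$, while $v$ rises at the rate $F/g(u)\ge1-C\epsilon$.

Second, on the event of Theorem 4.3,
$$E(x)\le E(x')+Ch_N\qquad\text{if }x,x'\in B_{2\sqrt{h_N}}\text{ and }u(x)=u(x')\in J.\tag{5}$$
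This holds because $\rho(x')\le\rho(x+Ch_N\mathbf 1)\le\rho(x)+Ch_N$.

The first move is cheap only near the ridge, and the second lets us return to the ridge. In two cases it pays to combine the moves, as in the next lemma. Given $r>0$, define the *patch*
$$\Pi(z)=\{x:u(x)=u(z),\ |\pi x-\pi z|\le r\}.$$

**Lemma 5.1.** *There is a constant $C_3$ with the following property. Let $0<b\le r^2\le1$ and $Nr^db^{(d+1)/2}\ge\log^2N$. Fix $z,z'$ with $u(z')=u(z)-r$. Suppose that the balls of radius $C_3r$ around $z$ and $z'$ lie in $B$, and that $D\le\epsilon$ on them. Then, except with probability $e^{-c\log^2N}$, every admissible $\rho$ that agrees with $\mathcal P_N$ satisfies*
$$\max_{\Pi(z')}E\le\max_{\Pi(z)}E+C(\epsilon r+b).$$

*Proof.* Choose $C_3$ so that each ball realizes all values of $(\pi,u)$ within $3r$ of those of its center. Tile $\mathbb R^m$ by a grid of cubes of side $\sqrt b$. There are $O(N)$ tiles $Q$ contained in the ball of radius $3r$ around $\pi z'$. For each of them, the set of pairs $(y,w)$ with
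$$|\pi y-\pi z|\le r,\quad u(z')\le u(y)\le u(z),\quad\pi w\in Q,\quad0\le u(w)-u(y)\le b$$
has volume at least $cr^db^{(d+1)/2}$. With the stated probability, each of these sets contains a pair of $\mathcal P_N$.

Given such a pair, let $w_Q$ be the point of level $u(z')$ with $\pi w_Q=\pi w$. We apply (4) from $\Pi(z)$ to $y$, then use $\rho(w)\ge\rho(y)$, and then apply (4) from $w$ to $w_Q$. This yields $E(w_Q)\le\max_{\Pi(z)}E+C(\epsilon r+b)$.

Now let $x\in\Pi(z')$. The $2^m$ diagonal neighbors of a tile containing $\pi x$ supply one point $\pi w_Q$ in each orthant around $\pi x$. Hence some convex combination of these $w_Q$ equals $x+\theta\mathbf 1$. Since $|w_Q-x|\le C\sqrt b$ and $u(w_Q)=u(x)$, we have $\langle\nabla u(x),w_Q-x\rangle=O(b)$, and so $\theta=O(b)$. Quasi-concavity and the Lipschitz bound give $\rho(x)\ge\min_Q\rho(w_Q)-Cb$, which completes the proof. ∎

**Theorem 5.2.** *Let $\mathcal X\subset\operatorname{int}B$ be compact, and let $I=[\min_{\mathcal X\cup\{Y\}}u,\ u(Y)]$. The following assertions hold with high probability.*

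*(i) In all cases, $\sup_{\mathcal X}\mathcal E_N\le Ch_N^{1/2}$.*

*(ii) Suppose that $u\in C^3(B)$, that $g$ is $C^2$ near $I$, and that a compact subset of $\operatorname{int}B$ contains a ridge point of every level in $I$. Then $\sup_{\mathcal X}\mathcal E_N\le Ch_N^{2/3}$. If $d=2$, then also $\sup_{\mathcal X}\mathcal E_N\le C(\log^2N/N)^{4/13}$.*

*(iii) If a segment in $\operatorname{int}B$ parallel to $\mathbf 1$ contains a ridge point of every level in $I$, then $\sup_{\mathcal X}\mathcal E_N\le Ch_N$.*

*(iv) If $u$ is translation invariant and $\max_{\mathcal X}u<u(Y)$, then $\sup_{\mathcal X}\mathcal E_N\le CN^{-2/(d+1)}\log^2N$.*

*Proof.* Write $h=h_N$, and take $J\supset I$. If $u(X)\le u(Y)$, then $\psi_\infty(X)-\rho(X)=E(X)$. Otherwise, Proposition A.1(iii) gives a point $X'\le X$ of level $u(Y)$ in a fixed compact subset of $\operatorname{int}B$, and $\psi_\infty(X)-\rho(X)\le E(X')$. So it suffices to bound $E(X)$ when $u(X)\in I$.

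For $r\le1$, cut $[u(X),u(Y)]$ into $O(1/r)$ intervals of length at most $r$. Suppose that each is the range of levels of a segment in $B_{2\sqrt h}$ which is parallel to $\mathbf 1$ and on which $D\le\epsilon$. Alternating (5) and (4) gives
$$E(X)\le C(\epsilon+h/r).\tag{6}$$

Part (i). Let $r=\sqrt h$ and $\Lambda=2+1/\min F$. Take a ridge point at the lower end of one of the intervals, project it onto $B_{\Lambda r}$, and restore its level by Proposition A.1(iii). The segment rising from the resulting point stays in $B_{2r}$ and within distance $Cr$ of the ridge point. Since $D$ is Lipschitz, (6) holds with $\epsilon=Cr$.

Part (ii). The deficit is nonnegative, and it is $C^2$ near the chosen interior ridge points, where it vanishes. Thus $D\le Cr^2$ within distance $O(r)$ of them. We start the segments at these points and take $r=h^{1/3}$ in (6).

For $d=2$, let $r=(\log^2N/N)^{2/13}$, $b=r^3$ and $\epsilon=Cr^2$. Let $z_j$ be the chosen ridge point of level $u(Y)-jr\in I$. By (5), $E\le Ch$ on $\Pi(z_0)$. Repeated use of Lemma 5.1 gives $E(z_j)\le C(h+jr^3)\le Cr^2$. One further use of (4) and (5) gives $E(X)\le Cr^2$.

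Part (iii). Use (6) with $r=1$ and $\epsilon=0$.

Part (iv). Here $D\equiv0$, and we may assume $u(Y)=0$, so that $v=u$. The idea is to translate comparisons from many levels into one thin slab, which raises their intensity.

Choose $a^*>0$ and a cube $B'$ centered at $Y$ such that $\max_{\mathcal X}u\le-2a^*$ and $B'-[0,a^*]\mathbf 1\subset\operatorname{int}B$. The proofs in Section 4 apply to any cube. We use Proposition 4.2 on $B'$, with its own constants $C_1$ and $\delta=\delta_0$, and with $x'=Y$. For $0\le a\le a^*$ put
$$K(a)=\{x\in B':\rho(x-a\mathbf 1)\ge-a\}.$$
These sets are convex and upward closed. By the Lipschitz bound they grow with $a$ and contain $Y$. By Theorem 4.3, $K(0)$ is $\Delta_0$-full for $\Delta_0=Ch$.

Set $\Delta_j=2^{-j}\Delta_0$, let $\nu_j$ be the large solution of $C_1h_{\nu_j}=\Delta_j$, and define
$$a_0=0,\qquad a_{j+1}=a_j+(1+\nu_j/N)\Delta_j.$$
Let $j^*$ be the first index with $\Delta_j\le\Lambda N^{-2/(d+1)}\log^2N$, where $\Lambda$ is a large constant. For $j<j^*$ we have $cN\le\nu_j\le N^2$ and
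$$\nu_j\Delta_j/N\le C\big(N^{-2/(d+1)}\log^2N/\Delta_j\big)^{(d+1)/2}.$$
Summing gives $a_{j^*}\le2\Delta_0+C\Lambda^{-(d+1)/2}\le a^*$.

Fix $j<j^*$ and put $a(s)=a_j+(1+\nu_j/N)s$. On the pairs in $B'\times B'$ with $0\le u(y)\le\Delta_j$ and $u(y)\le u(w)$, consider the map
$$(y,w)\mapsto\big(y-a(u(y))\mathbf 1,\ w-a(u(y))\mathbf 1\big).$$
It is injective and preserves $u(w)-u(y)$. Since $F\equiv1$, its Jacobian has absolute value $\nu_j/N$. The preimage of $\mathcal P_N$ is therefore Poisson with intensity $\nu_j$ on these pairs, and Proposition 4.2 uses no other pairs. The family $K_s=K(a(s))$ satisfies its closure hypothesis, because $\rho$ agrees with $\mathcal P_N$. Hence, outside an event of probability $O(1/N)$ that does not depend on $\rho$, if $K(a_j)$ is $\Delta_j$-full then $K(a_{j+1})$ is $\Delta_{j+1}$-full.

There are $O(\log N)$ rounds, so $K(a_{j^*})$ is $\Delta_{j^*}$-full with high probability. It follows that $E\le\Delta_{j^*}$ on $\Pi(z)$, where $z=Y+(\Delta_{j^*}-a_{j^*})\mathbf 1$ and $r\le a^*$ is a small constant.

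Finally, fix a closed cube in $\operatorname{int}B$ containing $z$ and $\mathcal X+[0,r]\mathbf 1$. Cover its level sets at the levels $u(z)-r,\ u(z)-2r,\dots$ by $O(1)$ patches. Apply Lemma 5.1 from one patch on each level, starting with $\Pi(z)$, to all patches on the next, with $\epsilon=0$ and $b=C(\log^2N/N)^{2/(d+1)}$. This gives $E\le\Delta_{j^*}+Cb$ on every patch. Each $X\in\mathcal X$ is reached from a patch by moving along $-\mathbf 1$, so (4) completes the proof. ∎

In the cases covered by Proposition 3.2, it follows that $\psi_N\to\psi_\infty$ uniformly on $\mathcal X$ in probability. The same bounds hold for the optimal value of any PRO problem whose feasible prospects lie in $\mathcal X$. The exponent in (iv) is also that of the Hausdorff approximation of a smooth convex body by the convex hull of $N$ random points [3].

## 6 Lower bounds from support functions

We now construct unfavorable members of $\mathcal S_N$. The construction combines the hockey stick functions of [8] with the shortest path method associated with Afriat's theorem [1].

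Fix $X\in\operatorname{int}B$ with $u(X)<u(Y)$, and let $I=[u(X),u(Y)]$. A *path* is a sequence $(x_1,w_1),\dots,(x_L,w_L)$ of $L\ge0$ distinct elicited pairs $(Y_i,W_i)$, together with $x_0=X$ and $w_{L+1}=Y$. Its *steps* are the moves $x_l\to w_{l+1}$, and its *excess* is
$$\sum_{l=0}^LR(x_l,w_{l+1})+\sum_{l=1}^L\big(v(w_l)-v(x_l)\big).$$

**Lemma 6.1.** *$\mathcal E_N(X)$ is at least the smallest excess of a path.*

*Proof.* For $w\in\mathbb R^d$, let $\rho(w)$ be the minimum of $\sum_{l=0}^L\ell(x_l,w_{l+1})$ over all paths, with the endpoint $w_{L+1}$ replaced by $w$. Then $\rho$ is admissible and $\rho(X)=0$.

Take a minimizing path to $W_i$. Append the $i$th pair to it, or truncate it at that pair if the pair already occurs. This gives a path to $Y_i$ whose sum is no larger, so $\rho\in\mathcal S_N$. Therefore $\mathcal E_N(X)\ge v(X)+\rho(Y)$. By telescoping, the right side is the smallest excess. ∎

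For the rest of this section $u$ is additive, and we distinguish four cases.

- **(a)** $A_i'<0$ on $[0,1]$ for all $i$.
- **(b)** $A_i'>0$ on $[0,1]$ for all $i$. The part of the ridge with levels in $I$ lies in $\operatorname{int}B$ and is not a segment parallel to $\mathbf 1$.
- **(c)** $A_i'>0$ on $[0,1]$ for all $i$. That part of the ridge is a segment in $\operatorname{int}B$ parallel to $\mathbf 1$, and it does not contain $X$.
- **(d)** All $A_i$ equal the same constant, and $Y-X$ is not a multiple of $\mathbf 1$.

Proposition A.2 attaches to each $x\in B$ an *expansion path* $\chi_x(s)$ and a multiplier $\mu_x(s)$, defined for levels $s\ge u(x)$. With $D_x(s)=g(s)-\mu_x(s)$, it gives
$$D_x(s)=D(\chi_x(s))+\sum_i\big(u_i'(1)-\mu_x(s)p_i(x)\big)_+,\tag{7}$$
$$R(x,w)\ge\begin{cases}c|w-\chi_x(u(w))|^2+c\int_{u(x)}^{u(w)}D_x(s)\,ds,&u(w)\ge u(x),\\ c|w-x|^2+c\,(u(x)-u(w)),&u(w)\le u(x).\end{cases}\tag{8}$$
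In particular, every term of the excess is nonnegative. The next lemma shows that long steps are expensive in cases (a) and (b).

**Lemma 6.2.** *Let $q=1$ in case (a) and $q=2$ in case (b). There are a compact interval $I_0\subset\operatorname{int}I$ of positive length and a continuous function $\sigma:u^{-1}(I_0)\to[0,1]$ for which the following assertions hold.*

*(i) For $t\in I_0$ and $\epsilon>0$, the set $\{\pi x:u(x)=t,\ \sigma(x)\le\epsilon\}$ has measure at most $C\epsilon^m$.*

*(ii) If $u(x),s\in I_0$ and $0\le s-u(x)\le c\sigma(x)$, then $D_x(s)\ge c\sigma(x)^q$.*

*(iii) For every $x\in B$ and every interval $T\subset I_0\cap[u(x),\infty)$ of length $a$, we have $\int_TD_x\ge ca^{q+1}$.*

*Proof.* In the coordinates $z_i=u_i(x_i)$, the level sets are slices of a box by hyperplanes. Moreover, $F=\sum_if_i(z_i)$, where $f_i=u_i'\circ u_i^{-1}$ satisfies $f_i'=-A_i$ and $f_i''=-A_i'/u_i'$. So $F$ is strongly convex in $z$ in case (a), and strongly concave in case (b); compare Pratt [11].

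Case (a). Choose $I_0$ containing no level of a vertex of $B$. Let $\sigma(x)$ be the second largest of the numbers $\min\{x_k,1-x_k\}$. If $\sigma(x)\le\epsilon$, then $x$ is within $\epsilon$ of an edge of $B$. Since $u$ has positive slope along each edge, the set in (i) is covered by $O(1)$ sets of diameter $C\epsilon$. This proves (i).

Let $u(x)\in I_0$, and let $i,j$ index the largest and second largest of these numbers. The largest is at least $c$, by the choice of $I_0$. Vary $z_i$ and $z_j$ while keeping their sum fixed. We can move by $c\sigma(x)$ in both directions, and by $c$ in the direction that takes $x_j$ away from its nearer endpoint. Strong convexity of $F$ on this segment gives
$$D(x)\ge c\sigma(x).\tag{9}$$

For any $x\in B$, let $b_k(s)$ be the distance from $\mu_x(s)p_k(x)$ to $\{u_k'(0),u_k'(1)\}$. For $s\in I_0\cap[u(x),\infty)$ and any $i\ne j$, we claim that
$$D_x(s)\ge c\min\{b_i(s),b_j(s)\}.$$
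If $\mu_x(s)p_k(x)<u_k'(1)$ for $k=i$ or $k=j$, this follows from the sum in (7). Otherwise $u_k'(\chi_{x,k}(s))=\mu_x(s)p_k(x)$ for both indices. Then $\sigma(\chi_x(s))\ge c\min\{b_i(s),b_j(s)\}$, and (7) and (9) prove the claim.

For (ii), take the two indices used in (9). Both $b_i$ and $b_j$ are Lipschitz and are at least $c\sigma(x)$ at $s=u(x)$. For (iii), the bound $\mu_x'\le-c$ shows that $\{s:\min\{b_1(s),b_2(s)\}\le\epsilon\}$ has measure at most $C\epsilon$. Thus $D_x\ge ca$ on half of $T$.

Case (b). Each level has a unique ridge point $\gamma(t)$. With $\sigma(x)=|x-\gamma(u(x))|$, strong concavity gives $D\ge c\sigma^2$, and (i) is clear. An interior point is on the ridge exactly when $A_1(x_1)=\dots=A_d(x_d)$. Hence $\gamma$ and the common value $\bar A(t)$ are $C^1$ near $I$. Since $g'=-\bar A$, the function $g$ is $C^2$ there.

The function $\zeta=\chi_x-\gamma$ is Lipschitz on $I\cap[u(x),\infty)$, uniformly in $x$, and $D_x\ge c|\zeta|^2$ by (7). This gives (ii).

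By assumption, $\gamma_i'(t_0)>\gamma_j'(t_0)$ for some $i,j$ and some $t_0\in\operatorname{int}I$. By Proposition A.2(ii), the velocity of $\chi_x$ is nearly parallel to $\mathbf 1$ near the ridge. So there are $\epsilon_0>0$ and an interval $I_0$ around $t_0$ on which $\zeta_j'-\zeta_i'\ge c$ whenever $|\zeta|\le2\epsilon_0$. Shrink $I_0$ so that $\zeta$ varies by at most $\epsilon_0$ on it. Then either $|\zeta|\ge\epsilon_0$ throughout $T$, or $\zeta_j'-\zeta_i'\ge c$ throughout $T$. In both cases $\int_T|\zeta|^2\ge ca^3$. ∎

**Theorem 6.3.** *Let $u$ be additive, and let $\mathcal L=\mathbb R^d$ or $\mathcal L=B$. With high probability,*
$$c\,(N\log N)^{-\alpha}\le\psi_\infty(X)-\psi_N(X)\le CN^{-\alpha}\log^2N,$$
*where*
$$\alpha=\begin{cases}1/(d+3)&\text{in case (a)},\\ 4/(3d+9)&\text{in case (b) with }d\ge3,\\ 4/13&\text{in case (b) with }d=2,\\ 2/(d+3)&\text{in case (c)},\\ 2/(d+1)&\text{in case (d)}.\end{cases}$$

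*Proof.* *Upper bounds:* These follow from parts (i) to (iv) of Theorem 5.2, respectively. The regularity needed in case (b) was checked in the proof of Lemma 6.2. In case (d), $u=\text{const}-\sum_ic_ie^{-Ax_i}$ with $c_i>0$, and we replace $u$ by the translation invariant representation $-A^{-1}\log\sum_ic_ie^{-Ax_i}$.

*Lower bounds in cases (a) and (b):* We first show that paths with many steps are expensive, using a first moment bound of the kind familiar from first passage percolation [9].

Put $B^0=u^{-1}(I_0)$. If $u(x)$ and $u(x)+a$ lie in $I_0$ with $a\ge0$, parts (ii) and (iii) of Lemma 6.2 give
$$\int_{u(x)}^{u(x)+a}D_x\ge ca\max\{\sigma(x),a\}^q.$$
Let $\beta\ge2$ and $x\in B^0$. Using (8), and integrating first over $\pi w$ and then over $u(w)$, we obtain
$$\int_{B^0}e^{-\beta R(x,w)}dw\le C\beta^{-m/2}\Big(\frac1\beta+\int_0^\infty e^{-c\beta a\max\{\sigma(x),a\}^q}da\Big)\le\frac{C\beta^{-1-m/2}}{\max\{\sigma(x),\beta^{-1/(q+1)}\}^q}.$$
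By Lemma 6.2(i), it follows that for every $w'\in B^0$,
$$\int_{\{x\in B^0:\,u(x)\le u(w')\}}\int_{B^0}e^{-\beta[v(w')-v(x)+R(x,w)]}\,dw\,dx\le C\beta^{-(d+3)/2}\Phi(\beta).\tag{10}$$
Here $\Phi(\beta)=1$ if $m>q$, $\Phi(\beta)=\log\beta$ if $m=q$, and $\Phi(\beta)=\beta^{1/3}$ if $(m,q)=(1,2)$. In these three situations, let $\beta$ be a large multiple of
$$N^{2/(d+3)},\qquad(N\log N)^{2/(d+3)},\qquad N^{6/13},$$
respectively. Then the right side of (10) is at most $e^{-2}/(2N)$.

Consider sequences $(x_0',w_0'),\dots,(x_k',w_k')$ of distinct elicited pairs in which all points, except possibly $x_k'$, lie in $B^0$. Define the *cost* of such a sequence as
$$\sum_{l<k}\big[v(w_l')-v(x_l')+R(x_l',w_{l+1}')\big].$$
There are at most $N^{k+1}$ choices of indices, and distinct pairs are independent with density at most $2$. By $k$ applications of (10), the expected sum of $e^{-\beta\cdot\text{cost}}$ over these sequences is at most $2Ne^{-2k}$. By Markov's inequality, one of them has cost at most $k/\beta$ with probability at most $2Ne^{-k}$. Hence, with high probability, every such sequence with $k\ge2\log N$ has cost at least $k/\beta$.

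Now take any path, and write $I_0=[t_1,t_1+5b]$. By (8) and Lemma 6.2(iii), a step that rises through a part of $I_0$ of length $a$ contributes at least $ca^{q+1}$ to the excess. We may assume that $a<b$ for every step, since otherwise the excess is at least a constant.

Let $l_2$ be the first index with $u(w_l)\ge t_1+4b$, and let $l_1$ be the last index before it with $u(w_l)\le t_1+2b$. The index $l_1$ exists because $u(w_1)<t_1+b$. For $l_1\le l<l_2$ we have $u(w_{l+1})>t_1+2b$ and $u(x_l)\le u(w_l)<t_1+4b$. The bound on the steps then gives $u(x_l)>t_1+b$ and $u(w_{l+1})<t_1+5b$. In particular $l_2\le L$, and the pairs $l_1,\dots,l_2$ form a sequence of the above kind with $k=l_2-l_1$.

These $k$ steps rise by at least $2b$ in total, so the excess is at least $ck^{-q}$ by convexity. If $k\ge2\log N$, the excess is also at least $k/\beta$. For every $k$ it is therefore at least $c\beta^{-q/(q+1)}$. Lemma 6.1 now gives the stated bounds.

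*Lower bounds in cases (c) and (d):* We first note that $R(X,Y)>0$ by (8). In case (c), this is because $D_X$ is continuous and $D_X(u(X))=D(X)>0$. In case (d), $\chi_X$ moves parallel to $\mathbf 1$ until it reaches $\partial B$ and then remains in $\partial B$, so it misses $Y$.

For small $\epsilon$, a path with excess at most $\epsilon$ must therefore start with a pair that satisfies
$$R(X,W_i)\le\epsilon,\qquad0\le v(W_i)-v(Y_i)\le\epsilon.$$
By (8), the set $\{w:R(X,w)\le\epsilon\}$ has volume at most $C\epsilon^{m/2}$. In case (c), (8) also forces $|u(w)-u(X)|\le C\epsilon$, so the volume is at most $C\epsilon^{1+m/2}$. Such a pair thus exists with probability at most $CN\epsilon^{(d+1)/2}$ in case (d), and at most $CN\epsilon^{(d+3)/2}$ in case (c). Taking $\epsilon=(N\log N)^{-\alpha}$ completes the proof. ∎

**Example 6.4.** (i) Let $u(X)=\mathbb E[U(X)]$ for a single attribute, where $U\in C^3[0,1]$, $U'>0>U''$, and all $d$ scenarios have positive probability. Then every $A_i$ equals $A=-U''/U'$. If $A'<0$, as for $U(x)=\log(1+x)$, we are in case (a). If $A'>0$, the ridge consists of the riskless prospects, and case (c) applies to every risky $X$. If $A$ is constant, case (d) applies whenever $Y-X$ is risky.

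(ii) Let $u_i(x_i)=-(i+\tfrac12-x_i)^{i+1}$. Then $A_i(x_i)=i/(i+\tfrac12-x_i)$ is increasing, and the ridge passes through the center of $B$ in the direction $(1,2,\dots,d)$. Case (b) applies when $u(X)$ and $u(Y)$ are close to the level of the center.

**Remark 6.5.** The exponent $2/(d+3)$ in Theorem 4.3 cannot be increased. A larger exponent would carry over to (5) and to Theorem 5.2(iii), contradicting case (c) of Theorem 6.3.

## 7 Conclusion

We have identified the limit of the robust quasi-concave choice function under random elicitation and determined its rate of convergence in four regimes. The Lipschitz constraint is the only source of cardinal information in the model, and in the limit it binds only on the ridge. Comparisons must repeatedly carry that information between the ridge and other prospects. Decreasing absolute risk aversion pushes the ridge to the edges of the sampling cube, and this produces the slowest rate that Theorem 5.2 allows.

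Three questions remain open. The first is to close the logarithmic gaps in Theorem 6.3. The second concerns a general $u$ when choice functions must be defined on all of $\mathbb R^d$. Theorem 5.2 still holds there, but it identifies the limit only when $v$ has an admissible extension. The third is to treat other Lipschitz norms, including the one implied by the slope constraints in the mixed-integer program of [8].

## Appendix A. Basic results

The first proposition supplies the local geometry used throughout the paper.

**Proposition A.1.** *The following assertions hold.*

*(i) The map $x\mapsto(\pi x,u(x))$ is bi-Lipschitz on $B$, with Jacobian $F$.*

*(ii) If $\xi\perp\nabla u(z)$, then $|\xi|\le2|\pi\xi|$, and within $B$,*
$$u(z+\xi+\theta\mathbf 1)=u(z)+\theta F(z)+O(|\xi|^2+\theta^2).$$
*If moreover $z+\xi\in\operatorname{int}B$, then $u(z+\xi)\le u(z)$.*

*(iii) If $x\in B_\delta$ and $t\in u(B_\delta)$, then some $x'\in B_\delta$ with $x'\le x$ or $x'\ge x$ satisfies $u(x')=t$ and $|x'-x|\le C|t-u(x)|$. Consequently $g$ and $D$ are Lipschitz.*

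*Proof.* Part (i). Write $x-x'=(\pi(x-x'),0)+\theta\mathbf 1$. The mean value theorem and $F\ge c$ give $|\theta|\le C(|\pi(x-x')|+|u(x)-u(x')|)$. The Jacobian is read off in the coordinates $(\pi x,x_d)$.

Part (ii). With $\zeta=(\pi\xi,0)$ we have $\xi=\zeta-\langle p(z),\zeta\rangle\mathbf 1$, which gives the first bound. The expansion is Taylor's theorem. If $u(z+\xi)>u(z)$, then $u(z+\xi-\epsilon\mathbf 1)>u(z)$ for some $\epsilon>0$. Quasi-concavity would then give $\langle\nabla u(z),\xi-\epsilon\mathbf 1\rangle\ge0$, which is false.

Part (iii). Move from $x$ towards $\delta\mathbf 1$ or $(1-\delta)\mathbf 1$. All coordinates move in the same direction, so the level changes by at least $c$ per unit distance. Applying this with $\delta=0$ to ridge points shows that $g$ is Lipschitz. ∎

The second proposition describes the income expansion paths of consumer theory, restricted to the cube. It is used in Proposition 3.2 and in Section 6.

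**Proposition A.2.** *Let $u$ be additive and $x\in B$. As $\mu$ decreases from $F(x)$, the maximizer of $u(y)-\mu\langle p(x),y\rangle$ over $y\in B$ rises continuously from $x$ to $\mathbf 1$. Let $\chi_x(s)$ be its position when it first reaches level $s$, and let $\mu_x(s)$ be the corresponding value of $\mu$. The following assertions hold, with constants independent of $x$.*

*(i) The functions $\chi_x$ and $\mu_x$ are Lipschitz and piecewise $C^1$, with $c\le\mu_x\le C$ and $\mu_x'\le-c$.*

*(ii) In $\operatorname{int}B$, the velocity of $\chi_x$ is a continuous function of its position alone. It is parallel to $(1/A_1,\dots,1/A_d)$.*

*(iii) Formulas (7) and (8) hold.*

*Proof.* Write $p=p(x)$. The maximizer is determined by
$$u_i'(y_i)=\max\{\mu p_i,\ u_i'(1)\}.\tag{11}$$
It equals $x$ at $\mu=F(x)$, and it reaches $\mathbf 1$ at $\mu=\min_iu_i'(1)/p_i\ge c$.

Parts (i) and (ii). Each coordinate with $y_i<1$ satisfies $dy_i/d\mu=-1/(\mu A_i(y_i))$. Hence $ds/d\mu\in[-C,-c]$, and both assertions follow.

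Part (iii). Summing (11) over $i$ and using $\sum_ip_i=1$ gives (7).

Suppose that $s=u(w)\ge u(x)$. The moving coordinates satisfy $u_i'(y_i)=\mu p_i$, so $\frac d{ds}\langle p,\chi_x(s)\rangle=1/\mu_x(s)$. The objective is strongly concave and $u(w)=u(\chi_x(s))$, so $\langle p,w-\chi_x(s)\rangle\ge c|w-\chi_x(s)|^2$. Therefore
$$R(x,w)\ge c|w-\chi_x(s)|^2+\int_{u(x)}^s\Big(\frac1{\mu_x}-\frac1g\Big).$$
The integrand equals $D_x/(\mu_xg)\ge cD_x$, which proves the first line of (8).

Suppose that $a=u(x)-u(w)\ge0$. Then $R(x,w)\ge\ell(x,w)+ca$. Strong concavity of $u$ gives $c|w-x|^2\le a+F(x)\ell(x,w)$. These two inequalities prove the second line of (8). ∎
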